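# Truthful Scheduling of Selfish Uniform Machines

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Motivated by the convex relaxation of Sethuraman and Squillante [1] for minimizing weighted completion time, we ask whether its routing matrix can be used when each machine's speed is known only to its owner. We show that it cannot: no payments make their algorithm RR truthful, even with two uniform machines. We then change the program so that a faster machine is a slower machine plus extra capacity.

For uniform machines with private speeds, and jobs with public sizes and positive weights, this gives a polynomial-time randomized mechanism that is truthful in expectation. Its expected cost is within a factor of 1.84 of the optimum. With public release dates the factor is 3.17. Archer and Tardos [3] proved a lower bound for this problem in 2001, and we know of no earlier truthful mechanism with a constant guarantee for arbitrary weights.

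We first formulate the problem and exhibit the obstacle. We then give the convex program, analyze its rounding, and add release dates.

## 2 Scheduling Problems

There are $n$ jobs, indexed by $i$, and $m\ge2$ machines, indexed by $j$. Job $i$ has size $p_i>0$ and weight $c_i>0$, and takes time $p_i/s_j$ on machine $j$. All data are rational. We seek a nonpreemptive schedule minimizing $\sum_i c_iT_i$, where $T_i$ is the completion time of job $i$. Put $\rho_i=c_i/p_i$ and $P=\sum_ip_i$. Each machine follows the $c\mu$ rule, serving its jobs in nonincreasing order of $\rho_i$.

Let $x_{ij}$ be the probability that job $i$ goes to machine $j$, and let $z_j$ be the vector with entries $p_ix_{ij}$. Define $\mathbf H_{ik}=\min(\rho_i,\rho_k)$. As in [4], we write

$$\|z\|^2=z^{\mathsf T}\mathbf Hz=\int_0^\infty\Big(\sum_{i:\rho_i>\tau}z_i\Big)^2d\tau ,\tag{2.1}$$

which shows that $\mathbf H$ is positive semidefinite. For an integral assignment, the contribution $F_j$ of machine $j$ to the cost satisfies

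$$F_j=\frac{c\cdot z_j+\|z_j\|^2}{2s_j},\qquad c\cdot z_j=\sum_i\rho_iz_{ij}^2\le\|z_j\|^2.\tag{2.2}$$

If the jobs are routed independently, then

$$\mathbb E F_j=\frac1{s_j}\Big(c\cdot z_j+\sum_{k<i}\mathbf H_{ik}z_{ij}z_{kj}\Big)\le\frac{c\cdot z_j+\frac12\|z_j\|^2}{s_j}.\tag{2.3}$$

The owner of machine $j$ reports a speed, receives a payment, and incurs a cost equal to the time her machine spends processing. A mechanism is *truthful in expectation* if reporting the true speed maximizes her expected profit, whatever the others report. Let $W_j=\sum_iz_{ij}$ be her expected work.

Archer and Tardos [3] show that an algorithm admits truthful payments if and only if it is *monotone*: $W_j$ is nondecreasing in the reported $s_j$ when the other reports are fixed. In that case one may pay

$$\frac{W_j(s_j)}{s_j}+\int_{1/s_j}^\infty W_j(1/u)\,du,\tag{2.4}$$

provided the integral is finite. A truthful owner then has nonnegative expected profit.

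For two machines and speeds $s>s'$, monotonicity gives

$$W_1(s,s')+W_2(s',s)\ge W_1(s',s')+W_2(s',s')=P.\tag{2.5}$$

Thus the faster machine must receive at least half of the work in one of the two mirrored instances.

Algorithm RR violates this condition. It routes according to an optimal solution of the relaxation (UPM) of [1], which in our notation minimizes

$$\sum_j\frac1{s_j}\max\Big\{\tfrac12\big(c\cdot z_j+\|z_j\|^2\big),\ c\cdot z_j\Big\}.$$

Take speeds $1$ and $4/5$, sizes $p=(3,6,4)$ and weights $c=(36,18,4)$. Let $z$ be the vector of the faster machine. Bound its maximum from below by the average of the two terms, and the other maximum by its second term. The objective is then at least

$$\tfrac54\,c\cdot p+\tfrac14\big(\|z\|^2-2c\cdot z\big).$$

Here $\mathbf H$ is positive definite. The unique minimizer of this bound over $z\ge0$ is $z=(2,4,0)$, because $\mathbf Hz=(36,18,6)\ge c$ with equality on the support of $z$. The bound is attained there, since $\|z\|^2=c\cdot z=144$ and $\|p-z\|^2=76\le88=c\cdot(p-z)$. So the faster machine receives $6$ of the $13$ units of work in both mirrored instances, contradicting (2.5).

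Some loss is unavoidable even with randomization. Take $p=(1,2)$, $c=(4,1)$ and speeds $1/6$ and $1/7$. Giving the faster machine work $w=0,1,2,3$ costs at least $49,38,40,42$ respectively, which is always at least $36+2w$. By (2.5), no mechanism that is truthful in expectation has a ratio below $39/38$.

## 3 Convex Programs

In (UPM), raising a speed changes the cost of everything the machine already holds. We avoid this by cutting machines into slices whose costs do not depend on the reports.

Fix $q=0.999$ and $\kappa=4/5$. Round each $s_j$ down to a power $q^{\ell_j}$, with $\ell_j\in\mathbb Z$. *Slice* $\ell$ is the speed interval $(q^{\ell+1},q^\ell]$, of thickness $\delta_\ell=q^\ell-q^{\ell+1}$. Machine $j$ owns one copy of each slice $\ell\ge\ell_j$, so its thicknesses add up to its rounded speed. Let $N_\ell$ be the number of machines owning slice $\ell$, and let $\ell_0=\min_j\ell_j$.

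The vector $y_\ell\in\mathbb R^n$ gives the work of each job placed on slice $\ell$, per unit of thickness. The sliced program is

$$\begin{aligned}
\text{(SPM)}\quad\min\quad&\sum_{\ell\ge\ell_0}N_\ell\delta_\ell\Big(\frac{c\cdot y_\ell}{q^{\ell+1}}+\frac\kappa2\|y_\ell\|^2\Big)\\
\text{s.t.}\quad&\sum_{\ell\ge\ell_0}N_\ell\delta_\ell\,y_\ell=p,\qquad y_\ell\ge0.
\end{aligned}$$

Machine $j$ receives $z_j=\sum_{\ell\ge\ell_j}\delta_\ell y_\ell$, and hence $\sum_jz_j=p$. The optimality conditions ask for prices $\lambda\in\mathbb R^n$ such that, for all $i$ and all $\ell\ge\ell_0$,

$$\lambda_i\le\frac{c_i}{q^{\ell+1}}+\kappa(\mathbf Hy_\ell)_i,\qquad\text{with equality if }y_{i\ell}>0.\tag{3.1}$$

Only finitely many slices are needed. Let $K$ be the least integer with $q^{-K}\ge1+1000P/p_{\min}$, and solve (SPM) on the slices $\ell_0\le\ell<\ell_0+K$. Since $(\mathbf Hy_{\ell_0})_i\le\rho_iP/\delta_{\ell_0}$, condition (3.1) at $\ell_0$ gives $\lambda_i\le c_iq^{-\ell_0-1-K}$. Setting $y_\ell=0$ on the remaining slices therefore satisfies (3.1) everywhere. We always use such a solution.

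**Lemma 3.1.** *The works $W_j$ do not depend on the choice of optimal solution. If one machine raises its speed, no other machine's work increases, and so its own work does not decrease.*

*Proof.* Let $(y,\lambda)$ and $(y',\lambda')$ be solutions for counts $N_\ell\le N'_\ell$. We show that $\sum_iy'_{i\ell}\le\sum_iy_{i\ell}$ whenever $N_\ell>0$. Both claims follow, since raising a speed only increases the counts and the total work is always $P$.

Let $B=\{i:\lambda'_i>\lambda_i\}$, and write $y_\ell(B)=\sum_{i\in B}y_{i\ell}$. Fix $\ell$ with $N_\ell>0$, and put

$$v=y'_\ell-y_\ell,\qquad D(\tau)=\sum_i\min(\tau,\rho_i)\,v_i,\qquad A=\{i:D(\rho_i)>0\}.$$

Then $(\mathbf Hv)_i=D(\rho_i)$. The function $D$ is continuous, piecewise linear and eventually constant, with $D(0)=0$. On each maximal interval $(\alpha,\beta)$ where $D>0$,

$$\sum_{i:\alpha<\rho_i<\beta}v_i=D'(\alpha+)-D'(\beta-)>0,$$

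where the last derivative is $0$ if $\beta=\infty$. Hence $y'_\ell(A)\ge y_\ell(A)$. The inequality is strict if $\sum_iv_i=D'(0+)$ is positive.

By (3.1), a job $i\in A$ with $y'_{i\ell}>0$ lies in $B$, and a job $i\in B$ with $y_{i\ell}>0$ lies in $A$. Therefore

$$y'_\ell(B)\ge y'_\ell(A)\ge y_\ell(A)\ge y_\ell(B).$$

If $\sum_iv_i>0$ on some slice with $N_\ell>0$, summing over the slices gives

$$p(B)=\sum_\ell N'_\ell\delta_\ell\,y'_\ell(B)>\sum_\ell N_\ell\delta_\ell\,y_\ell(B)=p(B),$$

a contradiction. ∎

## 4 Rounding

Algorithm SRR has two steps. *Step 1*: Solve (SPM) for the reported speeds. *Step 2*: Independently for each job $i$, choose slice $\ell$ with probability $N_\ell\delta_\ell y_{i\ell}/p_i$, and send the job to a uniformly random owner of that slice. Job $i$ thus reaches machine $j$ with probability $z_{ij}/p_i$.

**Theorem 4.1.** *For uniform machines with private speeds and jobs with public sizes and positive weights, algorithm SRR with the payments (2.4) is truthful in expectation. The routing probabilities and payments can be computed in polynomial time, and the expected cost is at most $1.84$ times the optimal cost.*

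*Proof.* Truthfulness follows from Lemma 3.1. The truncated program is a convex quadratic program with $nK$ variables, where $K=O(\log(2P/p_{\min}))$, and it can be solved exactly in polynomial time [5]. The work $W_j$ depends on $s_j$ only through $\ell_j$, and it vanishes once $\ell_j\ge K+\min_{k\ne j}\ell_k$. The integral in (2.4) is therefore a sum of polynomially many terms, each obtained by solving one program.

We bound the cost at the rounded speeds. This can only overstate the cost of SRR, and it raises the optimum by a factor of at most $1/q$. Let $z_j^*$ and $F_j^*$ describe an optimal schedule for these speeds. We will show that every machine satisfies

$$\mathbb EF_j\le\lambda\cdot(z_j-z_j^*)+1.836\,F_j^*.\tag{4.1}$$

The price terms cancel when we sum over $j$, and $1.836/q<1.84$, so this proves the theorem.

Fix a machine $j$ with rounded speed $s$, and put $\hat c=c/s$. Renumber its slices $h=0,1,\dots$ from the top, and let $r_h=\|y_h\|$. For $\sigma\in(q^{h+1},q^h]$ put $y(\sigma)=y_h$ and $r(\sigma)=r_h$. Integrals below are over $\sigma\in(0,1]$. Then $z_j=s\bar y$, where $\bar y=\int y$. By (3.1) and the Cauchy–Schwarz inequality,

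$$\lambda\cdot w\le q^{-h-1}\,\hat c\cdot w+\kappa r_h\|w\|\quad\text{for all }w\ge0,\qquad\text{with equality for }w=y_h.\tag{4.2}$$

*The routed work.* Apply (4.2) to $w=y_{h+1}$ at the indices $h$ and $h+1$. This gives $r_{h+1}^2\le r_hr_{h+1}$, so $r(\sigma)$ is nondecreasing in $\sigma$. Applying it to $w=y_h$ at the same two indices gives

$$(q^{-h-2}-q^{-h-1})\,\hat c\cdot y_h\ge\kappa(r_h^2-r_hr_{h+1})\ge\frac\kappa2(r_h^2-r_{h+1}^2).$$

Multiply by $q^{2h+2}(q^{-h-1}-1)$ and sum over $h$. With $f(\sigma)=\sigma(1-\sigma)$, summation by parts and $f(1)=0$ yield

$$\begin{aligned}
\sum_h(q^h-q^{h+1})(q^{-h-1}-1)\,\hat c\cdot y_h&\ge\frac\kappa2\sum_hf(q^{h+1})(r_h^2-r_{h+1}^2)\\
&=\frac\kappa2\sum_h\big(f(q^{h+1})-f(q^h)\big)r_h^2=\kappa\int(\sigma-\tfrac12)\,r^2 .
\end{aligned}$$

By the equality case of (4.2), the left side equals $\lambda\cdot\bar y-\hat c\cdot\bar y-\kappa\int r^2$. Hence

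$$\lambda\cdot\bar y\ge\hat c\cdot\bar y+\kappa\int(\sigma+\tfrac12)\,r^2.$$

Let $\omega(\sigma)=3/4$ for $\sigma\le1/2$, and $\omega(\sigma)=\sigma+1/2$ otherwise. Since $r^2$ is nondecreasing, $\int_0^{1/2}(\sigma-\frac14)r^2\ge0$, so we may replace $\sigma+\frac12$ by $\omega$ in the last bound. Put $\bar r=\int r$, which is at least $\|\bar y\|$. Then (2.3) gives

$$\frac{\mathbb EF_j-\lambda\cdot z_j}{s}\le\frac{\bar r^{\,2}}2-\kappa\int\omega r^2.\tag{4.3}$$

*The optimal work.* Let $a=\hat c\cdot z_j^*/s$ and $b=\|z_j^*\|/s$. By (2.2), $F_j^*=s(a+b^2)/2$ and $a\le b^2$. For every $\sigma$, (4.2) gives

$$\frac{\lambda\cdot z_j^*}s\le\frac a{q\sigma}+\kappa b\,r(\sigma).$$

Average this against the probability density $g(\sigma)=8\max(\sigma-\frac12,0)$. Since $\int g/\sigma=4-4\ln2<1.229\,q$,

$$\frac{\lambda\cdot z_j^*}{s}\le1.229\,a+\kappa b\int gr.\tag{4.4}$$

*Combining the two.* The integrals $E_k=\int g^k/\omega$ are

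$$E_0=\tfrac23+\ln\tfrac32<1.0722,\qquad E_1=4-8\ln\tfrac32<0.7563,\qquad E_2=64\ln\tfrac32-24<1.9498.$$

In particular $E_0<2\kappa$. Maximizing first over each value $r(\sigma)$ and then over $\bar r$, we obtain

$$\begin{aligned}
\frac{\bar r^{\,2}}2-\kappa\int\omega r^2+\kappa b\int gr
&=\int\big[(\kappa bg+\bar r)\,r-\kappa\omega r^2\big]-\frac{\bar r^{\,2}}2\\
&\le\int\frac{(\kappa bg+\bar r)^2}{4\kappa\omega}-\frac{\bar r^{\,2}}2\\
&=\frac{\kappa E_2}4\,b^2+\frac{E_1}2\,b\bar r-\frac{2\kappa-E_0}{4\kappa}\,\bar r^{\,2}\\
&\le\frac\kappa4\Big(E_2+\frac{E_1^2}{2\kappa-E_0}\Big)b^2\ \le\ 0.607\,b^2.
\end{aligned}$$

Adding (4.3) and (4.4), and using $a\le b^2$, gives

$$\frac{\mathbb EF_j-\lambda\cdot(z_j-z_j^*)}{s}\le1.229\,a+0.607\,b^2\le0.918\,(a+b^2).$$

This is (4.1). ∎

When all machines report the same speed, they own the same slices and SRR uses $x_{ij}=1/m$. This is the closed-form solution noted in [1], whose guarantee is $3/2$.

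The convex relaxation and its $3/2$ guarantee were found independently by Skutella [2]. Without incentives, uniform machines admit an approximation scheme [6]. With incentives, Archer and Tardos [3] solve the unweighted case exactly. For general weights they give a lower bound of $2/\sqrt3$ for deterministic mechanisms, using two jobs and two machines; our bound of $39/38$ is a randomized counterpart.

Monotone approximation schemes are known for the makespan and other functions of the machine loads [7, 8, 9]. Weighted completion time is not such a function, and by §2 it has no such scheme. Rounding speeds to a geometric grid is standard in that literature. Wang, Xu and Zhang [10] obtain monotonicity for online load balancing by spreading each job over the machines above a speed threshold. In SRR the thresholds are random and are chosen jointly by a convex program. Lemma 3.1 is a comparative statics argument of the kind familiar from markets with gross substitutes [11].

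We do not know the best truthful ratio between $39/38$ and $1.84$, and our results give no deterministic mechanism.

## 5 Release Dates

Now suppose that job $i$ has a public release date $R_i\ge0$. Following Skutella [2], we split time at the distinct release dates $t_1<\dots<t_M$, with $t_{M+1}=\infty$. We use one vector $y_{\ell\nu}\ge0$ for each slice $\ell\ge\ell_0$ and each period $[t_\nu,t_{\nu+1})$:

$$\begin{aligned}
\text{(SPMR)}\quad\min\quad&\sum_{\ell,\nu}N_\ell\delta_\ell\Big(\frac{c\cdot y_{\ell\nu}}{q^{\ell+1}}+2t_\nu\,\rho\cdot y_{\ell\nu}+\frac12\|y_{\ell\nu}\|^2\Big)\\
\text{s.t.}\quad&\sum_{\ell,\nu}N_\ell\delta_\ell\,y_{\ell\nu}=p,\qquad\sum_iy_{i\ell\nu}\le t_{\nu+1}-t_\nu,\qquad y_{i\ell\nu}=0\ \text{ if }R_i>t_\nu .
\end{aligned}$$

Put $z_{j\nu}=\sum_{\ell\ge\ell_j}\delta_\ell y_{\ell\nu}$. Independently for each job $i$, choose machine $j$ and period $\nu$ with probability $z_{ij\nu}/p_i$. Each machine orders its jobs by period, and within a period by the $c\mu$ rule. It starts each job as early as possible.

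**Theorem 5.1.** *In the setting of Theorem 4.1 with public release dates, this algorithm with the payments (2.4) is truthful in expectation. Its probabilities and payments can be computed in polynomial time, and its expected cost is at most $3.17$ times the optimal cost.*

*Proof.* For jobs with $R_i\le t_\nu$, the optimality conditions read

$$\lambda_i\le\frac{c_i}{q^{\ell+1}}+2t_\nu\rho_i+\pi_{\ell\nu}+(\mathbf Hy_{\ell\nu})_i,\qquad\text{with equality if }y_{i\ell\nu}>0.$$

Here $\pi_{\ell\nu}\ge0$ vanishes unless the capacity constraint is tight. The last period has no capacity constraint. Applying the condition there at slice $\ell_0$ shows, as in §3, that $K$ slices suffice once

$$q^{-K}\ge1+\frac{1000P+2t_Mq^{\ell_0}}{p_{\min}}.$$

The program and the payments are then computed as before.

For monotonicity, repeat the proof of Lemma 3.1 for each pair $(\ell,\nu)$, adding the constant $\pi'_{\ell\nu}-\pi_{\ell\nu}$ to $D$. Two points need checking. If $D(0)>0$, the primed capacity constraint is tight, so $D'(0+)\ge0$ and the interval of positivity containing $0$ still contributes a nonnegative amount. If $\sum_iv_i>0$, the unprimed constraint is slack, so $D(0)\ge0$ and that contribution is strictly positive. The rest of the proof is unchanged.

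For the cost, we again use rounded speeds. A job routed to period $\nu$ completes by $t_\nu$ plus the total processing time of itself and its predecessors. By the capacity constraints, its predecessors from earlier periods take expected time at most $t_\nu$. As in (2.3), the expected cost is therefore at most

$$\sum_{j,\nu}\Big(2t_\nu\,\rho\cdot z_{j\nu}+q^{-\ell_j}\big(c\cdot z_{j\nu}+\tfrac12\|z_{j\nu}\|^2\big)\Big).$$

This is at most the value of (SPMR), by convexity of $\|\cdot\|^2$ and because $q^{-\ell_j}\le q^{-\ell-1}$ for $\ell\ge\ell_j$.

To bound that value, take an optimal schedule with completion times $T_i^*$, and stretch time by $\phi=1/(1-q^{999})$. On a machine of speed $s$, run the stretched schedule simultaneously on its top 999 slices, whose total thickness is $s/\phi$. On those slices let $y_{i\ell\nu}$ be the time spent on job $i$ in period $\nu$. This respects release dates and capacities, and completes all the work. Sums over $i$ below range over the jobs of this machine.

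Each of the 999 slices has $\delta_\ell/q^{\ell+1}=1/999$. The first terms of the objective therefore total $\phi\sum_ic_ip_i/s$.

For the other terms, let $I_i$ be the stretched processing interval of job $i$. A subset of $[t_\nu,\infty)$ of measure $Y$ has $\int(t-t_\nu)\,dt\ge Y^2/2$. Applying this to the jobs with $\rho_i>\tau$ and using (2.1), each of the slices satisfies

$$\sum_\nu\big(2t_\nu\,\rho\cdot y_{\ell\nu}+\tfrac12\|y_{\ell\nu}\|^2\big)\le2\sum_i\rho_i\int_{I_i}t\,dt=\frac{2\phi^2}s\sum_ic_i\Big(T_i^*-\frac{p_i}{2s}\Big).$$

Multiplying by $s/\phi$ and adding the first terms, the machine contributes at most $2\phi\sum_ic_iT_i^*$. Averaging these vectors over the owners of each slice gives a feasible solution of (SPMR), and by convexity does not increase the objective. Rounding the speeds costs a further factor $1/q$, and $2\phi/q<3.17$. ∎

---

[1] J. Sethuraman, M. S. Squillante. Optimal scheduling of multiclass parallel machines. SODA, 1999.

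[2] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. J. ACM 48, 2001.

[3] A. Archer, É. Tardos. Truthful mechanisms for one-parameter agents. FOCS, 2001.

[4] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, N. Olver. Inner product spaces for MinSum coordination mechanisms. STOC, 2011.

[5] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan. Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. 20, 1979.

[6] C. Chekuri, S. Khanna. A PTAS for minimizing weighted completion time on uniformly related machines. ICALP, 2001.

[7] P. Dhangwatnotai, S. Dobzinski, S. Dughmi, T. Roughgarden. Truthful approximation schemes for single-parameter agents. SIAM J. Comput. 40, 2011.

[8] G. Christodoulou, A. Kovács. A deterministic truthful PTAS for scheduling related machines. arXiv:0907.3068.

[9] L. Epstein, A. Levin, R. van Stee. A unified approach to truthful scheduling on related machines. arXiv:1207.3523.

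[10] W. Wang, C. Xu, Y. Zhang. Online selfish load balancing. arXiv:2412.20711.

[11] A. S. Kelso, V. P. Crawford. Job matching, coalition formation, and gross substitutes. Econometrica 50, 1982.
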